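\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[letterpaper,margin=1.1in]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Corollary}{Corollary}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{Definition}{Definition}[section]
\newtheorem{Remark}{Remark}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\X}{\mathbb X}
\newcommand{\cP}{\mathcal P}
\newcommand{\cE}{\mathcal E}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\cum}{cum}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\re}{Re}

\title[Strong Stabilization Implies Analyticity]{Strong Stabilization Implies Analyticity: Optimal Cumulant Bounds for Geometric and Topological Statistics}
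\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We show that, under a Cram\'er-type moment condition, the moment generating function of a strongly stabilizing functional of a Poisson or binomial point process has no zeros in a complex disc whose radius does not depend on the sample size. The cumulants of all orders therefore obey the same bounds as for a sum of independent variables, and Cram\'er's tail expansion holds in its classical range. The functional need not be a sum of scores, and the tail $\eps(r)$ of its radius of stabilization only has to satisfy $\int^\infty dr/(r\log(1/\eps(r)))<\infty$. This integral test is sharp. The result fails for score-based stabilization, even with stretched exponential tails. We give applications to nearest neighbor graphs, entropy estimators and Betti numbers, including the supercritical regime.
\end{abstract}

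\maketitle

\section{Introduction}

Let $\cP$ be a Poisson process with intensity measure $\lambda$ on a bounded set $\X\subset\R^d$. When $n=\lambda(\X)$ is an integer, let $\xi_n$ be the binomial process of $n$ independent points with law $\lambda/n$. We choose the unit of length so that unit cubes have bounded mass, and write $s$ for the number of unit lattice cubes that meet $\X$. In the usual thermodynamic scaling, $s$ is comparable to $n$. We study the distributions of $F(\cP)$ and $F(\xi_n)$ when the functional $F$ is \emph{strongly stabilizing}, meaning that the effect of inserting a point $x$ is determined by the configuration within a random distance $R_x$ of $x$.

This notion goes back to \cite{KL96,PY01}, where it was used to prove central limit theorems. Rates of convergence for stabilizing functionals were obtained in \cite{LPS16,LSY19,LPY22}; see \cite{TY26} for a recent refinement. Shi, Balasubramanian and Polonik \cite{SBP22} considered general functionals, not necessarily sums of scores, with $\PP(R_x\ge r)\le Ce^{-cr^\gamma}$ for some $\gamma>0$. Under moment and variance conditions they obtained the rate of an i.i.d.\ sum in the Kolmogorov distance, for both types of input.

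For i.i.d.\ sums with an exponential moment much more is true. The normal approximation has small \emph{relative} error up to $o(n^{1/6})$ standard deviations, Cram\'er's series describes the tail up to $o(\sqrt n)$ standard deviations, and Bernstein's inequality holds. These facts have one source: the logarithm of the moment generating function is analytic and $O(n)$ in a fixed disc. Equivalently, the $k$th cumulant is at most $nC^kk!$. For sums of stabilizing scores, the general cumulant bounds of \cite{ERS15} contain a higher power of $k!$, and there is a good reason for this loss. An arbitrarily small exponential tilt can multiply the probability of an event in a ball of radius $r$ by $e^{cr^d}$, which overwhelms $e^{-r^\gamma}$ when $\gamma<d$.

This leads to the question addressed here: \emph{does a strongly stabilizing functional behave like an i.i.d.\ sum to all orders, and how fast must it stabilize for this to happen?} It does, and the condition on the tail $\eps(r)$ of $R_x$ is
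\begin{equation}\label{test}
\int^\infty\frac{dr}{r\log(1/\eps(r))}<\infty .
\end{equation}
This condition does not involve the dimension. It holds for every stretched exponential tail, and even for $\eps(r)=r^{-(\log\log r)^{2}}$. The mechanism is specific to strong stabilization. Distant regions can have a joint effect on $F$ only if \emph{each} of them is unstable. The cost of an interaction is therefore exponential in the number of regions taking part, although it decays slowly in their diameter. Our contributions are as follows.
\begin{itemize}[noitemsep]
\item Theorems \ref{poi} and \ref{bin} give a zero-free disc and optimal cumulant bounds, for Poisson and binomial input, under \eqref{test} and a Cram\'er condition. Corollary \ref{cramer} gives the resulting tail estimates.
\item Theorem \ref{mean} shows that the mean is uniformly analytic in the intensity, assuming only \eqref{test} and more than two moments.
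\item Theorem \ref{sharp} shows that \eqref{test} is sharp, and that score-based stabilization cannot replace strong stabilization.
\item Theorems \ref{knn}--\ref{betti} apply these results to $k$-nearest neighbor graphs, to the weighted Kozachenko--Leonenko estimator, and to Betti numbers at all non-critical radii.
\end{itemize}

\textbf{Organization.} Section \ref{sec:prelim} contains the definitions and assumptions. Section \ref{sec:main} states the general results and compares them with earlier work, and Section \ref{sec:app} states the applications. Sections \ref{sec:proofs} and \ref{sec:proofs2} contain the proofs.

\section{Preliminaries}\label{sec:prelim}

\subsection{Point Processes}
Let $\X\subset\R^d$ be a bounded Borel set and $\lambda$ a finite measure on $\X$ without atoms. A \emph{cell} is a cube $z+[0,1)^d$ with $z\in\mathbb Z^d$, and $s$ is the number of cells that meet $\X$. We assume throughout that, for some $\kappa\ge1$,
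\begin{equation}\label{mass}
\lambda(q)\le\kappa\qquad\text{for every cell }q .
\end{equation}
A \emph{configuration} is a finite subset of $\X$, and a \emph{functional} is a measurable function of configurations. We write $N(\mu)=|\mu|$. A set $A$ of cells is identified with its union, and $|A|$ is the number of its cells. If $\cP'$ is an independent copy of $\cP$, then
\[
\cP^A:=(\cP\setminus A)\cup(\cP'\cap A)
\]
is the process resampled on $A$. The $k$th cumulant is denoted by $\cum_k$, and $\Phi$ is the standard normal distribution function. Constants $c,C>0$ may change from line to line and never depend on $s$ or $n$.

\subsection{Stabilization}
Put $B_x(r):=\{y\in\X:\|y-x\|_\infty\le r\}$. The choice of norm is immaterial for the assumptions below. The \emph{add-one cost} of $F$ is $D_xF(\mu):=F(\mu\cup\{x\})-F(\mu)$.

\begin{Definition}[Radius of strong stabilization]
$R_x(\mu)$ is the infimum of all $r>0$ such that $D_xF(\nu)=D_xF(\mu)$ for every configuration $\nu$ with $\nu\cap B_x(r)=\mu\cap B_x(r)$.
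\end{Definition}

Whether $R_x(\mu)\ge r$ depends only on $\mu\cap B_x(r)$. The set of pairs $(x,\mu)$ with $R_x(\mu)\ge r$ is a Suslin set, hence measurable after completion. Any radius of stabilization in the sense of \cite{PY01,SBP22} is an upper bound for $R_x$.

If $F(\mu)=\sum_{x\in\mu}f(x,\mu)$, the radius of \emph{score-based} stabilization is defined in the same way, with $f(x,\mu\cup\{x\})$ in place of $D_xF(\mu)$.

\subsection{Assumptions}

\begin{Assumption}[Tail of the radius]\label{tail}
There is a non-increasing function $\eps:[1,\infty)\to(0,1]$ satisfying \eqref{test} such that $\PP(R_x(\cP)\ge r)\le\eps(r)$ for all $x\in\X$ and $r\ge1$.
\end{Assumption}

After rescaling, \cite[Assumption 2.1]{SBP22} is the case $\eps(r)=\min\{1,Ce^{-cr^\gamma}\}$.

\begin{Assumption}[Cram\'er condition]\label{expmom}
There is $\delta>0$ such that, for every set $A$ of cells,
\[
\E\exp\big(\delta|F(\cP^A)-F(\cP)|\big)\le e^{|A|}.
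\]
\end{Assumption}

By Jensen's inequality, a bound $C^{|A|}$ on the right suffices, at the price of a smaller $\delta$. The condition holds whenever $|D_xF|\le H$, because then $|F(\cP^A)-F(\cP)|\le H(|\cP\cap A|+|\cP'\cap A|)$. Exponential moments of $D_xF$ alone cannot suffice for our results: the edge count of a geometric graph has Poisson distributed add-one costs, but no exponential moment.

Taking $A$ to be the set of all cells that meet $\X$ and using Jensen's inequality, we see that Assumption \ref{expmom} implies
\begin{equation}\label{global}
\E\exp\big(\delta|F(\cP)-\E F(\cP)|\big)\le e^{s}.
\end{equation}
One of our results needs only the following condition.

\begin{Assumption}[Moment condition]\label{mom}
There are $p>2$ and $H<\infty$ such that $\E|D_xF(\cP)|^p\le H$ for all $x\in\X$.
\end{Assumption}

\section{Main Results}\label{sec:main}

In this section $F$ is real-valued. In Theorems \ref{poi}--\ref{mean} and Corollary \ref{cramer}, the constants depend only on $d$, $\kappa$, the function $\eps$, and $\delta$ or $(p,H)$.

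\begin{Theorem}[Poisson input]\label{poi}
Let Assumptions \ref{tail} and \ref{expmom} hold. There is $c>0$ such that, for all complex $z$ with $|z|\le c$,
\[
\E e^{zF(\cP)}\ne0\qquad\text{and}\qquad\big|\log\E e^{z(F(\cP)-\E F(\cP))}\big|\le2s .
\]
Consequently $|\cum_k(F(\cP))|\le2s\,c^{-k}k!$ for all $k\ge2$.
\end{Theorem}

\begin{Theorem}[Binomial input]\label{bin}
Let Assumptions \ref{tail} and \ref{expmom} hold, and let $n=\lambda(\X)$ be an integer with $s\le\kappa n$. There are $c,C>0$ such that, for all complex $z$ with $|z|\le c$,
\[
\E e^{zF(\xi_n)}\ne0\qquad\text{and}\qquad\big|\log\E e^{z(F(\xi_n)-\E F(\xi_n))}\big|\le Cn .
\]
Consequently $|\cum_k(F(\xi_n))|\le Cn\,c^{-k}k!$ for all $k\ge2$.
\end{Theorem}

\begin{Corollary}\label{cramer}
Let $S=F(\cP)$ be as in Theorem \ref{poi}, or let $S=F(\xi_n)$ be as in Theorem \ref{bin}. Suppose $\sigma^2=\Var S>0$, and put $W=(S-\E S)/\sigma$ and $\Gamma=\sigma^3/s$. Then, for $0\le x\le c\Gamma$,
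\[
\frac{\PP(W\ge x)}{1-\Phi(x)}=e^{\mathcal L(x)}\Big(1+O\Big(\frac{1+x}{\Gamma}\Big)\Big),\qquad|\mathcal L(x)|\le\frac{Cx^3}{\Gamma},
\]
where $\mathcal L(x)=x^2/2-\sup_{t\in\R}(tx-\log\E e^{tW})$ is the Cram\'er correction. The same holds for $-W$. Moreover, for all $x\ge0$,
\[
\PP(|W|\ge x)\le2\exp\Big(-\frac{x^2}{2(1+Cx/\Gamma)}\Big).
\]
\end{Corollary}

\begin{Remark}
\begin{itemize}
\item[(i)] If $\sigma^2\ge cs$, then $\Gamma\asymp\sqrt s$. The ranges and error terms are then those of the classical theorem for i.i.d.\ sums. In particular $\PP(W\ge x)\sim1-\Phi(x)$ uniformly for $0\le x=o(s^{1/6})$. Neither this range nor the factor $k!$ can be improved, even for i.i.d.\ sums.
\item[(ii)] The hypotheses of Theorem \ref{bin} concern the Poisson process only. No stabilization or moment estimate for $\xi_n$ is required.
\item[(iii)] We assume neither translation invariance nor a density for $\lambda$. By Assouad's theorem \cite{Ass83}, a doubling metric space with the square root of its metric has a bi-Lipschitz embedding into some Euclidean space. Condition \eqref{test} is unaffected by the substitution $r\mapsto cr^2$, so the results also apply on compact doubling spaces.
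\end{itemize}
\end{Remark}

Analyticity in the intensity does not need exponential moments. If $F(\cP)\in L^2$, then
\[
M(t):=\E\big[F(\cP)\,t^{N(\cP)}e^{-(t-1)\lambda(\X)}\big]
\]
is an entire function. For $t>0$ it is the mean of $F$ under the intensity measure $t\lambda$.

\begin{Theorem}[Analyticity of the mean]\label{mean}
Let Assumptions \ref{tail} and \ref{mom} hold. Then $F(\cP)\in L^2$, and $|M(t)-M(1)|\le Cs$ for all complex $t$ with $|t-1|\le c$. Consequently $|M^{(k)}(1)|\le Cs\,c^{-k}k!$ for all $k\ge1$.
\end{Theorem}

To state the converse, consider a sequence of functionals on cubes $\X=[0,L)^d$ with Lebesgue intensity, where the integer $L$ tends to infinity. Call the sequence \emph{singular} if $\E e^{zF(\cP)}$ has zeros tending to $0$, and
\[
s^{-1}\sup_{|t-1|\le c}|M(t)-M(1)|\to\infty\qquad\text{for every }c>0 .
\]
A singular sequence violates the conclusions of Theorems \ref{poi} and \ref{mean}, including the cumulant bound.

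\begin{Theorem}[Sharpness]\label{sharp}
Let $d\ge1$.
\begin{itemize}
\item[(a)] Let $\eps:[1,\infty)\to(0,1)$ be non-increasing, with $\log\eps(2r)/\log\eps(r)\to1$. If \eqref{test} fails, there is a singular sequence with $0\le D_xF\le2$ and $\PP(R_x(\cP)\ge r)\le C\eps(r)$ for all $x$ and $r\ge1$.
\item[(b)] Let $0<\gamma<d$. There is a singular sequence of sums of $\{1,2\}$-valued scores whose radius of score-based stabilization exceeds $r\ge1$ with probability at most $e^{-r^\gamma}$.
\end{itemize}
In both cases Assumptions \ref{expmom} and \ref{mom} hold uniformly, and $\Var F(\cP)\sim s$.
\end{Theorem}

\begin{Remark}
The tail $r^{-(\log\log r)^{\beta}}$ is thus sufficient if and only if $\beta>1$, and no polynomial tail is sufficient. Strong stabilization is presented in \cite{SBP22} as the more general notion, since it needs no representation as a sum. Part (b) shows that, once a tail bound is imposed, it is also the more rigid one. The sharpness statement concerns analyticity. We do not claim that \eqref{test} is necessary for each consequence listed in Corollary \ref{cramer}.
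\end{Remark}

\textbf{Comparison to related works.} The closest general result is that of Eichelsbacher, Rai\v c and Schreiber \cite{ERS15}; see also \cite{Fen19}. They treat sums of stabilizing scores with Poisson input, and obtain relative error bounds on a restricted range. They caution that the full range is unlikely to hold in their generality, and they leave binomial input open \cite[Remark 1.1]{ERS15}. Moderate deviation principles on the full range were proved for particular Poisson models in \cite{BESY08}, by coupling with exponentially tilted processes. Analytic cumulant generating functions are classical for fields of finite range \cite{GHH95}, and are known for the volume of a Boolean model \cite{Hei05}.

Analyticity in spite of stretched exponential tails has a precedent in the work of Georgakopoulos and Panagiotis \cite{GP23} on supercritical Bernoulli percolation, which uses the geometry of interfaces. For the Boolean model, stabilization was used in \cite{LPZ17} to prove infinite differentiability. Our proof borrows two ideas from statistical mechanics. Measuring a set by the sum of its dyadic covering numbers is due to Fr\"ohlich and Spencer \cite{FS82}. The identity \eqref{MM} below is an $L^2$ form of the Mayer--Montroll equations \cite{Rue69}.

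\medskip
\textbf{Applying the main results.} An application consists of the following steps.
\begin{itemize}[noitemsep]
\item \emph{Step 1:} Bound the tail of $R_x(\cP)$ and check \eqref{test}.
\item \emph{Step 2:} Check Assumption \ref{expmom}. This is automatic for bounded add-one costs. Theorems \ref{poi} and \ref{bin} then apply.
\item \emph{Step 3:} To replace $\Gamma$ by $\sqrt s$ in Corollary \ref{cramer}, bound the variance from below.
\end{itemize}

\section{Applications}\label{sec:app}

Let $f$ be a probability density on $[0,1]^d$ that is bounded away from $0$ and $\infty$. No continuity is assumed. For an integer $n\ge1$ put $L=n^{1/d}$, $\X=[0,L]^d$ and $\lambda(dx)=f(x/L)\,dx$. Then $\xi_n$ is an i.i.d.\ sample from $f$ dilated by $n^{1/d}$, and $n\le s\le2^dn$.

\subsection{Total Edge Length of $k$-Nearest Neighbor Graphs}
Fix $k\ge1$. Join each point of $\mu$ to its $k$ nearest neighbors in the Euclidean norm, breaking ties lexicographically, or to all other points if $|\mu|\le k$. Let $F^{\rm NN}(\mu)$ be the sum of $|e|^\vartheta$ over the edges $e$ of the resulting undirected graph.

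\begin{Theorem}\label{knn}
For $0\le\vartheta\le d$, the conclusions of Theorems \ref{poi} and \ref{bin} and of Corollary \ref{cramer} hold for $F^{\rm NN}$.
\end{Theorem}

\begin{Remark}
The range of $\vartheta$ is optimal. An edge of length of order $L$ occurs with probability at least $e^{-Cn}$, and for $\vartheta>d$ it contributes $L^\vartheta\gg n$. For uniform $f$ and $\vartheta=1$, the variance is of order $n$ by \cite[Theorem 6.1]{PY01}.
\end{Remark}

\subsection{Shannon Entropy}
Let $\rho_j(x,\mu)$ be the distance from $x\in\mu$ to its $j$th nearest neighbor, with $\rho_j:=\diam\X$ if $|\mu|\le j$. For fixed weights $w_1,\dots,w_k$ put
\[
F^{\rm SE}(\mu):=\sum_{x\in\mu}\sum_{j=1}^kw_j\log\rho_j(x,\mu).
\]
The weighted Kozachenko--Leonenko estimator $\hat H_n$ of \cite{BSY19} equals $(d/n)F^{\rm SE}(\xi_n)$ plus a deterministic constant.

\begin{Theorem}\label{entropy}
The conclusions of Theorems \ref{poi} and \ref{bin} and of Corollary \ref{cramer} hold for $F^{\rm SE}$. In particular, for $n>k$, $m\ge2$ and $t>0$,
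\[
|\cum_m(\hat H_n)|\le C^mm!\,n^{1-m},\qquad\PP(|\hat H_n-\E\hat H_n|\ge t)\le2e^{-cn\min\{t,t^2\}}.
\]
\end{Theorem}

Here $k$ is fixed and the estimator is centered at its mean. We make no claim about its bias.

\subsection{Betti Numbers and the Euler Characteristic}
Let $d\ge2$ and $f\equiv1$. Consider the \v Cech complex of the balls of radius $h/2$ around the points, with Betti numbers $\beta_j$ and Euler characteristic $\chi$. Thus $\beta_0$ counts the components of the graph that joins points at distance at most $h$. Let $h_c$ be the percolation threshold of this graph at unit intensity.

\begin{Theorem}\label{betti}
The conclusions of Theorems \ref{poi} and \ref{bin} and of Corollary \ref{cramer} hold for $\beta_0$, for all $d\ge2$ and $h\ne h_c$. If $d=2$, they also hold for $\chi$ for all $h>0$, and for $\beta_1$ for all $h\ne h_c$.
\end{Theorem}

\begin{Remark}
For $h>h_c$ the natural score of $\beta_0$, the reciprocal of the component size, does not stabilize. The bound on the radius of strong stabilization is only $Ce^{-cr}$, so this example lies in the range $\gamma<d$ discussed in the introduction. The theorem also covers the number of edges longer than $h$ in the minimal spanning tree of $\xi_n$, which is $\beta_0-1$. It does not cover the total length of that tree, which involves the critical radius.
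\end{Remark}

\section{Proofs for Section \ref{sec:main}}\label{sec:proofs}

\subsection{Proof of Theorem \ref{poi}}
We work with a \emph{complex-valued} functional $G$ satisfying Assumption \ref{tail}, as this is needed for the binomial case. Fix an integer $\ell$, to be chosen in Lemma \ref{multi}. A \emph{block} is a cube $\ell(z+[0,1)^d)$ with $z\in\mathbb Z^d$. Let $\Lambda$ be the set of blocks that meet $\X$, ordered lexicographically, so that $|\Lambda|\le s$. Unless stated otherwise, $A,B,T,U$ now denote subsets of $\Lambda$, and $|\cdot|$ counts blocks.

For a cell $q$ and a function $g\ge0$, the Mecke formula gives
\begin{equation}\label{mecke}
\E\sum_{x\in\cP\cap q}\ \sum_{\zeta\subset(\cP\cap q)\setminus\{x\}}g\big(x,(\cP\setminus q)\cup\zeta\big)=e^{\lambda(q)}\int_q\E g(x,\cP)\,\lambda(dx).
\end{equation}
Indeed, the subsets $\zeta$ of size $m$ contribute $\frac1{m!}\int_{q^{m+1}}\E g(x,(\cP\setminus q)\cup\{y_1,\dots,y_m\})\,d\lambda^{m+1}$.

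\begin{Lemma}\label{swap}
Let $v$ be a block, $r\ge1$ and $v^r=\bigcup_{x\in v}B_x(r)$. Among the pairs $(\mu,\tilde\mu)$ of configurations that agree outside $v$, one can declare some to be \emph{bad} in such a way that:
\begin{itemize}[noitemsep]
\item[(i)] badness depends only on the restriction of the pair to $v^r$;
\item[(ii)] $(\cP,\cP^v)$ is bad with probability at most $2\ell^d\kappa e^\kappa\eps(r)$;
\item[(iii)] if the pair is not bad, then $G(\mu)-G(\tilde\mu)$ is unchanged when $\mu$ and $\tilde\mu$ are modified in the same way outside $v^r$.
\end{itemize}
\end{Lemma}

\begin{proof}
Call a cell $q$ \emph{unstable} for $\mu$ if $R_x((\mu\setminus q)\cup\zeta)\ge r$ for some $x\in\mu\cap q$ and $\zeta\subset(\mu\cap q)\setminus\{x\}$. By \eqref{mecke}, $q$ is unstable for $\cP$ with probability at most $\kappa e^\kappa\eps(r)$. Suppose that $q\subset v$ is not unstable. Inserting the points of $\mu\cap q$ one at a time shows that $G(\mu)-G(\mu\setminus q)$ is unaffected by changes outside $v^r$.

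Pass from $\mu=\mu_0$ to $\tilde\mu=\mu_{\ell^d}$ by exchanging the contents of the cells $q_1,\dots,q_{\ell^d}$ of $v$ one at a time. Declare the pair bad if some $q_i$ is unstable for $\mu_{i-1}$ or for $\mu_i$. Then (i) is clear, and (iii) holds because $\mu_{i-1}\setminus q_i=\mu_i\setminus q_i$. For the pair $(\cP,\cP^v)$, each $\mu_i$ has the law of $\cP$, which gives (ii).
\end{proof}

Let $\cP''$ be a third independent copy of $\cP$. For a function $H$ of $(\cP,\cP')$, let $\tau_UH$ be the result of substituting $(\cP\setminus U)\cup(\cP''\cap U)$ for $\cP$, and put
\[
\nabla_TH:=\sum_{U\subset T}(-1)^{|U|}\tau_UH .
\]
Given $A\subset\Lambda$ and $b\in A$, let $A_{<b}$ be the set of blocks of $A$ that precede $b$. Define
\[
\Delta_b:=G(\cP^{A_{<b}\cup\{b\}})-G(\cP^{A_{<b}}),\qquad Y_A:=G(\cP^A)-G(\cP)=\sum_{b\in A}\Delta_b .
\]
For $\emptyset\ne B\subset A$, let $\cE(B,T)$ be the event that for every $v\in T$ there are $b\in B$ and $U\subset T\setminus\{v\}$ with $\tau_U\Delta_b\ne\tau_{U\cup\{v\}}\Delta_b$. If this fails for some $v$, the terms $U$ and $U\cup\{v\}$ in $\nabla_T$ cancel. Hence
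\begin{equation}\label{vanish}
\nabla_TH=0\ \text{ outside }\cE(B,T),\quad\text{whenever $H$ is a function of }(\Delta_b)_{b\in B}.
\end{equation}
The next lemma is the only place where \eqref{test} is used.

\begin{Lemma}\label{multi}
Let $0<\theta\le1$. There are $\ell=\ell(d,\kappa,\eps,\theta)$ and $C_0=C_0(d)\ge1$ such that, for all $\emptyset\ne B\subset A\subset\Lambda$,
\[
\sum_{T\subset\Lambda}6^{|T|}\,\PP(\cE(B,T))^\theta\le C_0^{|B|}.
\]
\end{Lemma}

\begin{proof}
Put $r_j=2^j\ell$. A cube of \emph{level} $j\ge0$ is a cube $r_j(z+[0,1)^d)$ with $z\in\mathbb Z^d$. Call such a cube $Q$ \emph{near} if the concentric cube $3Q$ contains a block of $B$, and \emph{far} otherwise. Let $N_j$ be the number of far cubes of level $j$ that contain a block of $T$. Put $\mathcal N(T)=\sum_jN_j$. This is finite, because all sufficiently large ancestors of a block are near.

\emph{One scale.} Fix $j$. Among the $N_j$ cubes, choose at least $3^{-d}N_j$ cubes $Q_i$ such that the cubes $3Q_i$ are disjoint. In each $Q_i$ choose a block $v_i\in T$. Then $v_i^{r_j}\subset3Q_i$.

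On $\cE(B,T)$, for each $i$ there are $b\in B$ and $U\subset T\setminus\{v_i\}$ with $\tau_U\Delta_b\ne\tau_{U\cup\{v_i\}}\Delta_b$. Set
\[
\mu=\tau_U\cP^{A_{<b}},\qquad\tilde\mu=\tau_{U\cup\{v_i\}}\cP^{A_{<b}}.
\]
The inequality says that $G(\mu)-G(\tilde\mu)$ changes when the content of $b$ is replaced by $\cP'\cap b$ in both configurations. The block $b$ lies outside $3Q_i$. Hence $(\mu,\tilde\mu)$ is bad in the sense of Lemma \ref{swap}, with $v=v_i$ and $r=r_j$. Moreover $v_i\notin A_{<b}$, since otherwise $\mu=\tilde\mu$.

For fixed $(b,U)$ with $v_i\notin A_{<b}$, the pair $(\mu,\tilde\mu)$ has the law of $(\cP,\cP^{v_i})$. Its badness depends only on the three processes inside $3Q_i$. It depends on $(b,U)$ only through the parts of $A_{<b}$ and $U$ inside $3Q_i$. The sets $A_{<b}$ form a chain, so there are at most $(3^d2^{jd}+1)\,2^{|T\cap3Q_i|}$ possibilities for these parts. A union bound for each $i$ and independence over $i$ give
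\begin{equation}\label{onescale}
\PP(\cE(B,T))\le2^{|T|}\prod_i\big(4\cdot3^d\kappa e^\kappa\,r_j^d\,\eps(r_j)\big).
\end{equation}

\emph{Choice of the scale.} Put $a(r)=\log(1/\eps(r))$, a non-decreasing function. By \eqref{test},
\[
\frac{\log r}{2a(r)}\le\int_{\sqrt r}^r\frac{du}{u\,a(u)}\to0,\qquad\eta_\ell:=\sum_{j\ge0}\frac1{a(r_j)}\le\frac1{\log2}\int_{\ell/2}^\infty\frac{du}{u\,a(u)}\to0,
\]
as $r\to\infty$ and $\ell\to\infty$, respectively. For large $\ell$, each factor of the product in \eqref{onescale} is therefore at most $e^{-a(r_j)/2}$. Also $\mathcal N(T)\le\eta_\ell\max_ja(r_j)N_j$. Applying \eqref{onescale} at a maximizing $j$, we obtain
\[
\PP(\cE(B,T))\le2^{|T|}\exp\Big(-\frac{\mathcal N(T)}{2\cdot3^d\eta_\ell}\Big).
\]
Let $T_0$ be the set of near blocks of $T$, so that $|T|=|T_0|+N_0$. Put $\varrho=2^{-d-2}$. If $\ell$ is large enough, then
\begin{equation}\label{weight}
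6^{|T|}\PP(\cE(B,T))^\theta\le12^{|T_0|}\varrho^{\mathcal N(T)}.
\end{equation}

\emph{Summation over $T$.} Subcubes of far cubes are far, and each far cube lies in exactly one maximal far cube. There are at most $3^d|B|$ near cubes of each level. A maximal far cube has a near parent, so there are at most $6^d|B|$ maximal far cubes of each level.

Let $Q$ be a cube of level $j$. Let $g_j$ be the sum, over all non-empty sets of blocks in $Q$, of $\varrho$ raised to the number of subcubes of $Q$ of levels $0,\dots,j$ that contain a block of the set. Then $g_0=\varrho$ and, by induction,
\[
g_{j+1}=\varrho\big((1+g_j)^{2^d}-1\big)\le\varrho\,2^{d+1}g_j=g_j/2 .
\]
Thus $\sum_jg_j\le1$. The right side of \eqref{weight} factorizes over the near blocks and the maximal far cubes. Its sum over $T$ is therefore at most
\[
13^{3^d|B|}\prod_{j\ge0}(1+g_j)^{6^d|B|}\le\big(13^{3^d}e^{6^d}\big)^{|B|}.\qedhere
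\]
\end{proof}

We express this estimate through the Hoeffding decomposition. Let $\E_v$ integrate out $\cP\cap v$. For a square-integrable function $H$ of $(\cP,\cP')$ put
\[
\pi_TH:=\prod_{v\in T}(1-\E_v)\prod_{v\in\Lambda\setminus T}\E_v\,H,\qquad\|H\|_*:=\sum_{T\subset\Lambda}e^{|T|}\|\pi_TH\|_2 .
\]
For fixed $\cP'$, the $\pi_T$ are mutually orthogonal projections that sum to the identity. In particular
\begin{equation}\label{parseval}
\E[H_1H_2\mid\cP']=\sum_T\E[\pi_TH_1\cdot\pi_TH_2\mid\cP'].
\end{equation}
We also have $\pi_TH=\E[\nabla_TH\mid\cP\cap T,\cP']$, and each $\tau_UH$ has the law of $H$. H\"older's inequality then gives, for $p'>2$,
\begin{equation}\label{holder}
\|H\|_*\le\|H\|_{p'}\sum_T(2e)^{|T|}\,\PP(\nabla_TH\ne0)^{1/2-1/p'}.
\end{equation}

For the rest of this subsection and the next, take $\ell$ from Lemma \ref{multi} with $\theta=1/4$.

\begin{Lemma}\label{explemma}
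Let $G$ satisfy Assumption \ref{tail}, and Assumption \ref{expmom} with $\delta=1$. For each $\eta\in(0,1]$ there is $z_0(\eta)\in(0,1/2)$, depending only on $\eta,d,\kappa,\eps$, such that
\[
\|e^{zY_A}-1\|_*\le\tfrac12e^{\eta|A|}\qquad\text{for all }A\subset\Lambda\text{ and }|z|\le z_0(\eta).
\]
\end{Lemma}

\begin{proof}
Let $k\ge1$ and $0<t\le1$. The power $Y_A^k$ is a sum of monomials, each involving at most $k$ of the $\Delta_b$. By \eqref{vanish}, $\nabla_TY_A^k$ vanishes outside the union of the events $\cE(B,T)$ with $B\subset A$ and $1\le|B|\le k$. Hence \eqref{holder} with $p'=4$ and Lemma \ref{multi} give
\[
\|Y_A^k\|_*\le\|Y_A^k\|_4\sum_{B\subset A,\ |B|\le k}C_0^{|B|}\le\|Y_A^k\|_4\,(C_0/t)^k(1+t)^{|A|}.
\]
Next, $|Y_A|^k\le k!\,(4/t)^ke^{t|Y_A|/4}$. Assumption \ref{expmom} and Jensen's inequality give $\E e^{t|Y_A|}\le e^{t\ell^d|A|}$. Summing the exponential series, we find
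\[
\|e^{zY_A}-1\|_*\le e^{t(1+\ell^d)|A|}\sum_{k\ge1}\big(4C_0|z|/t^2\big)^k .
\]
Take $t=\eta/(1+\ell^d)$ and $z_0(\eta)=t^2/(12C_0)$.
\end{proof}

\begin{Proposition}\label{zerofree}
Under the hypotheses of Lemma \ref{explemma}, $\E e^{zG(\cP)}\ne0$ for $|z|\le z_0(1)$.
\end{Proposition}

\begin{proof}
Put $u=e^{zG}$ and $Z=\E u(\cP)$. By \eqref{global}, $u(\cP)\in L^2$. Since $u$ never vanishes,
\[
\Xi:=\max_{T\subset\Lambda}e^{-|T|}\|\pi_Tu\|_2>0 .
\]
Let $A\ne\emptyset$. We have $u(\cP^A)=u(\cP)e^{zY_A}$, so \eqref{parseval} gives
\begin{equation}\label{MM}
\E[u(\cP^A)\mid\cP']-Z=\sum_T\E\big[\pi_Tu\cdot\pi_T(e^{zY_A}-1)\,\big|\,\cP'\big].
\end{equation}
The left side has the same law as $\E[u(\cP)\mid\cP\cap A]-Z=\sum_{\emptyset\ne T\subset A}\pi_Tu$. By orthogonality, its $L^2$ norm is at least $\|\pi_Au\|_2$. On the right side, $\pi_Tu$ does not depend on $\cP'$. The conditional Cauchy--Schwarz inequality and Lemma \ref{explemma} therefore give
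\[
\|\pi_Au\|_2\le\sum_T\|\pi_Tu\|_2\,\|\pi_T(e^{zY_A}-1)\|_2\le\Xi\,\|e^{zY_A}-1\|_*\le\tfrac12\,\Xi\,e^{|A|}.
\]
So the maximum defining $\Xi$ is not attained at any non-empty set. It follows that $|Z|=\|\pi_\emptyset u\|_2=\Xi>0$.
\end{proof}

We use the Borel--Carath\'eodory inequality in the following form. If $K$ is analytic on a neighborhood of $\{|z|\le2c\}$, with $K(0)=0$ and $\re K\le m$, then $|K|\le2m$ on $\{|z|\le c\}$.

\begin{proof}[Proof of Theorem \ref{poi}]
Apply Proposition \ref{zerofree} to $G=\delta F$, and put $c=\delta z_0(1)/2$. Then $K(z)=\log\E e^{z(F(\cP)-\E F(\cP))}$ is analytic on a neighborhood of $\{|z|\le2c\}$, and $\re K\le s$ there by \eqref{global}. Hence $|K|\le2s$ for $|z|\le c$. Cauchy's estimate gives the cumulant bound.
\end{proof}

\subsection{Proof of Theorem \ref{bin}}
Write $\bar F=F-\E F(\cP)$, and define
\[
\Psi(z,w):=\E\exp\big(z\bar F(\cP)+w(N(\cP)-n)\big).
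\]
Conditionally on $N(\cP)=n$, the process $\cP$ has the law of $\xi_n$. So for all small complex $z$ and $w$,
\begin{equation}\label{fourier}
\PP(N(\cP)=n)\,\E e^{z\bar F(\xi_n)}=\frac1{2\pi}\int_{-\pi}^\pi\Psi(z,w+iy)\,dy .
\end{equation}
We evaluate this integral by the saddle point method.

\emph{The saddle point.} Decrease $\delta$ so that $N$ also satisfies Assumption \ref{expmom}. For complex $a_1,a_2$ of modulus at most $\delta/2$, the functional $a_1F+a_2N$ satisfies Assumption \ref{expmom} with constant $1$, by the Cauchy--Schwarz inequality. Its radius of stabilization is at most that of $F$. By Proposition \ref{zerofree} and \eqref{global}, we have $0<|\Psi|\le e^{s}\le e^{\kappa n}$ on a fixed bidisc around the origin.

Put $\phi=n^{-1}\log\Psi$. The Borel--Carath\'eodory inequality, applied on complex lines through the origin, shows that $|\phi|\le2\kappa$ on the bidisc of half the radius. Moreover $\phi(0,w)=e^w-1-w$. On a still smaller bidisc, Cauchy's estimates give
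\[
\partial_w^j\phi(z,w)=\partial_w^j\phi(0,w)+O(|z|),\qquad j=0,1,2,3 .
\]
By Rouch\'e's theorem, for small $|z|$ there is $w_z=O(|z|)$ with $\partial_w\phi(z,w_z)=0$. Put $\Psi_z=\Psi(z,w_z)$ and $\varsigma_z=\partial_w^2\phi(z,w_z)$. Then
\[
|\Psi_z|\ge e^{-C|z|n},\qquad|\varsigma_z-1|\le C|z|\le1/4 .
\]
We take $w=w_z$ in \eqref{fourier}.

\emph{Small $y$.} There is a constant $y_0\in(0,1)$ such that, for small $|z|$ and $|y|\le y_0$,
\[
\big|\phi(z,w_z+iy)-\phi(z,w_z)+\varsigma_zy^2/2\big|\le C|y|^3\le y^2/8 .
\]
Hence $|\Psi(z,w_z+iy)/\Psi_z-e^{-n\varsigma_zy^2/2}|\le Cn|y|^3e^{-ny^2/4}$. Integrating, we get
\begin{equation}\label{major}
\int_{-y_0}^{y_0}\Psi(z,w_z+iy)\,dy=\Psi_z\Big(\sqrt{2\pi/(n\varsigma_z)}+O(1/n)\Big).
\end{equation}

\emph{Large $y$.} Let $w=w_z+iy$ with $y_0\le|y|\le\pi$. Put $u=e^{z\bar F}$ and
\[
H=e^{w(N(\cP)-n)}=\prod_{v\in\Lambda}H_v,\qquad H_v=e^{w(|\cP\cap v|-\lambda(v))}.
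\]
By \eqref{parseval} and independence,
\[
|\Psi(z,w)|\le\|u\|_*\max_Te^{-|T|}\|\pi_TH\|_2\le\|u\|_*\prod_{v\in\Lambda}\max\{|\E H_v|,\,e^{-1}\|H_v\|_2\}.
\]
The Poisson moment generating function gives $|\E H_v|\le e^{-\lambda(v)(1-\cos y_0-C|z|)}$ and $\|H_v\|_2\le e^{C|z|\lambda(v)}$. Since $\lambda(v)\le\kappa\ell^d$, the product is at most $e^{-(\alpha-C|z|)n}$, where
\[
\alpha=\min\{1-\cos y_0,\ 1/(\kappa\ell^d)\}.
\]

It remains to bound $\|u\|_*$. Jensen's inequality gives $\|1/u(\cP')\|_2\ge1$. Apply Lemma \ref{explemma} with $G=\delta F$, $A=\Lambda$ and $\eta=\alpha/(4\kappa)$. For small $|z|$ it yields
\[
\|u\|_*\le\|u(\cP)/u(\cP')\|_*=\big\|e^{-z(F(\cP')-F(\cP))}\big\|_*\le2e^{\alpha n/4}.
\]
Consequently $|\Psi(z,w)|\le2e^{-\alpha n/2}|\Psi_z|$ when $|z|$ is below a fixed constant.

\emph{Conclusion.} Together with \eqref{fourier} and \eqref{major}, the last bound shows that $\E e^{z\bar F(\xi_n)}\ne0$ for $|z|\le c$ and $n\ge n_0$. For every $n$, \eqref{global} and $\PP(N(\cP)=n)\ge1/(e\sqrt n)$ give
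\begin{equation}\label{binmom}
\E e^{\delta|\bar F(\xi_n)|}\le e^{Cn}.
\end{equation}
For $n<n_0$ and $|z|\le\delta$, this implies $|\E e^{z\bar F(\xi_n)}-1|\le(|z|/\delta)e^{Cn_0}$. After decreasing $c$, there are thus no zeros for any $n$. Finally, \eqref{binmom} implies $|\E\bar F(\xi_n)|\le Cn$. The logarithm in the theorem therefore has real part at most $Cn$, and we conclude as in Theorem \ref{poi}.\qed

\subsection{Proof of Corollary \ref{cramer}}
In both cases $|\cum_k(S)|\le Cs\,c^{-k}k!$ for $k\ge2$, and in particular $\sigma^2\le Cs$. For $k\ge3$ we have $k!\le6^{k-2}(k-2)!$, so
\begin{equation}\label{stat}
|\cum_k(W)|\le(k-2)!/\Delta^{k-2}\qquad\text{with }\Delta=c'\,\Gamma
\end{equation}
for a constant $c'>0$. For any standardized random variable satisfying \eqref{stat}, \cite[Theorem 2.1]{DJS22} (see also \cite{SS91}) states that
\[
\PP(W\ge x)=e^{\mathcal L(x)}(1-\Phi(x))\big(1+O((1+x)/\Delta)\big),\qquad|\mathcal L(x)|\le Cx^3/\Delta,
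\]
for $0\le x\le c\Delta$, with universal constants. This is the first claim. The bound \eqref{stat} also gives $\log\E e^{tW}\le t^2/(2(1-|t|/\Delta))$ for $|t|<\Delta$. Chernoff's bound with $t=\pm x/(1+x/\Delta)$ proves the second claim.\qed

\subsection{Proof of Theorem \ref{mean}}
Fix $2<p'<p$, take $G=F$, and take $\ell$ from Lemma \ref{multi} with $\theta=1/2-1/p'$.

For a cell $q$, let $V$ be the maximum of $|D_xF((\cP\setminus q)\cup\zeta)|$ over the pairs $(x,\zeta)$ in \eqref{mecke}. That identity gives $\E V^p\le\kappa e^\kappa H$. Since $|F(\cP)-F(\cP\setminus q)|\le|\cP\cap q|\,V$, H\"older's inequality gives $\|F(\cP)-F(\cP\setminus q)\|_{p'}\le C$. Exchanging the cells of a block one at a time, we get $\|\Delta_b\|_{p'}\le C$. In particular $F(\cP')-F(\cP)\in L^2$, and hence $F(\cP)\in L^2$.

Take $A=\Lambda$. By \eqref{vanish}, \eqref{holder} and Lemma \ref{multi} with $B=\{b\}$, we have $\|\Delta_b\|_*\le C$. For $T\ne\emptyset$ we have $\pi_TF=-\pi_TY_\Lambda$, so
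\[
\sum_{T\ne\emptyset}e^{|T|}\|\pi_TF\|_2\le\sum_{b\in\Lambda}\|\Delta_b\|_*\le Cs .
\]
Now $M(t)=\E[F(\cP)\prod_vH_v]$, where the variables $H_v=t^{|\cP\cap v|}e^{-(t-1)\lambda(v)}$ are independent. They satisfy $\E H_v=1$ and $\|H_v-1\|_2^2=e^{\lambda(v)|t-1|^2}-1$, which is at most $1$ for $|t-1|\le c$. By \eqref{parseval},
\[
|M(t)-M(1)|\le\sum_{T\ne\emptyset}\|\pi_TF\|_2\prod_{v\in T}\|H_v-1\|_2\le Cs .
\]
Cauchy's estimate bounds the derivatives.\qed

\subsection{Proof of Theorem \ref{sharp}}
Both examples have the form $F=N+I$, where $I$ takes values in $\{0,1\}$. Such functionals satisfy $0\le D_xF\le2$ and $\Var F(\cP)\sim s$, and hence also Assumptions \ref{expmom} and \ref{mom}. Let $P(t)$ be the probability that $I=1$ at intensity $t>0$. It extends to an entire function of $t$.

\begin{Lemma}\label{singular}
Suppose that along the sequence there are numbers $\Omega\to\infty$ such that:
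\begin{itemize}[noitemsep]
\item[(i)] $\log(s/P(1))=o(\Omega)$;
\item[(ii)] for each $t_1<1$ there is $c>0$ with $P(t)\le e^{-c\Omega}$ for all $0<t\le t_1$.
\end{itemize}
Then the sequence $F=N+I$ is singular.
\end{Lemma}

\begin{proof}
We use the two-constants theorem. If an analytic function is bounded by $m_1\ge1$ on a disc and by $m_0\le1$ on a segment inside it, then on any smaller concentric disc it is bounded by $m_1m_0^\omega$, where $\omega>0$ depends only on the geometry.

We have $\E e^{zF(\cP)}=e^{s(e^z-1)}\big(1+(e^z-1)P(e^z)\big)$. Suppose that, along a subsequence, this function has no zeros in $\{|z|\le4\rho\}$, where $0<\rho\le1/4$. Then $K(z)=\log(1+(e^z-1)P(e^z))$ is analytic there, with $K(0)=0$ and $\re K\le Cs$. Hence $|K|\le Cs$ for $|z|\le2\rho$. By (ii), $|K|\le2e^{-c\Omega}$ on $[-\rho,-\rho/2]$. The two-constants theorem and Cauchy's estimate give
\[
P(1)=K'(0)\le Cs\,e^{-c\omega\Omega},
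\]
contradicting (i).

Similarly, $M(t)=st+P(t)$. If $|M(t)-M(1)|\le Cs$ on a fixed disc around $1$ along a subsequence, then $|P|\le Cs$ on that disc. Applying the two-constants theorem to $P$ gives the same contradiction.
\end{proof}

\begin{proof}[Proof of part (a)]
Put $a(r)=\log(1/\eps(r))$. We may replace $a(r)$ by $\max\{a(r),4d\log r\}$. This decreases $\eps$ and preserves $a(2r)/a(r)\to1$. It also preserves the divergence of the integral. Indeed, by Cauchy condensation, divergence is equivalent to $\sum_i2^i/a(e^{2^i})=\infty$, and the replacement only truncates each term at $1/(4d)$. Choose $r_*\ge2$ such that $a(2r)\le\frac54a(r)$ for $r\ge r_*$.

\emph{Construction.} We use nested grids of side lengths $L_0=1$ and $L_{j+1}=K_jL_j$. A cell is \emph{active} if it has a point in a prescribed subcube of volume $v_0$. A grid cube of side $L_{j+1}$ is active if at least two of its $m_j=K_j^d$ subcubes of side $L_j$ are active. Let $p_j(t)$ be the probability that a cube of side $L_j$ is active at intensity $t$. Write $p_j=p_j(1)=e^{-\alpha_j}$.

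Choose $v_0$ so small that $\alpha_0\ge\max\{3,a(\lceil r_*\rceil)\}$. Recursively, let $K_j$ be the largest integer with $a(K_jL_j)\le\alpha_j$. Then $L_1=K_0\ge r_*$. Suppose that $K_j\ge2$ and $\alpha_j\ge3$. Since $m_j\le L_{j+1}^d\le e^{\alpha_j/4}$, we have $m_jp_j\le e^{-3\alpha_j/4}\le1/2$. Therefore
\begin{equation}\label{recursion}
\tfrac18(m_jp_j)^2\le p_{j+1}\le(m_jp_j)^2,\qquad\tfrac32\alpha_j\le\alpha_{j+1}\le3\alpha_j .
\end{equation}
In particular $a(2L_{j+1})\le\frac54\alpha_j\le\alpha_{j+1}$, so $K_{j+1}\ge2$ and the recursion continues. For the $J$th member of the sequence, take $\X=[0,L_J)^d$ and let $I$ be the indicator that $\X$ is active.

\emph{The radius.} Let $Q$ be the grid cube of side $L_j$ that contains $x$, where $j<J$. If $Q$ is inactive in $\mu\cup\{x\}$, it is also inactive in $\mu$. Then $D_xI=0$ whatever the configuration outside $Q$, so $R_x(\mu)\le L_j$. The probability that $Q$ is active in $\cP\cup\{x\}$ is at most its conditional probability of being active given that the cell of $x$ is active. This is at most $p_j/p_0$. For $L_j<r\le L_{j+1}$ we conclude that
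\[
\PP(R_x(\cP)\ge r)\le p_j/p_0\le\eps(L_{j+1})/p_0\le\eps(r)/p_0 .
\]
For $r>L_J$ the probability is zero.

\emph{Condition (i), with $\Omega=2^J$.} By the maximality of $K_j$, we have $\alpha_j<a(2L_{j+1})\le\frac54a(L_{j+1})$. With \eqref{recursion} this gives $\alpha_j\le4a(L_j)$ for $j\ge1$. Hence
\[
\sum_{j\ge1}\frac{\log K_j}{\alpha_j}\ge\frac14\int_{L_1}^\infty\frac{dr}{r\,a(r)}=\infty,\qquad\text{while}\qquad\sum_j\frac1{\alpha_j}<\infty .
\]
The first inequality in \eqref{recursion} gives
\[
\alpha_{j+1}\le2\alpha_j\exp\Big(\frac{2-\log K_j}{\alpha_j}\Big).
\]
Thus $\alpha_J=o(2^J)$. Since $\log s=d\log L_J\le\alpha_J$, condition (i) follows.

\emph{Condition (ii).} Let $\varphi(p)$ be the probability of at least two successes in $m$ trials with success probability $p$. Then $\varphi(p)\le\binom m2p^2$ and $\varphi'(p)=m(m-1)p(1-p)^{m-2}$. Hence $p\varphi'(p)/\varphi(p)\ge2(1-mp)$. For $t<1$ it follows that
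\[
\log\frac{p_{j+1}}{p_{j+1}(t)}\ge2(1-m_jp_j)\log\frac{p_j}{p_j(t)} .
\]
The infinite product $c_*=\prod_j(1-m_jp_j)$ is positive. Therefore $P(t)=p_J(t)\le(p_0(t)/p_0)^{c_*2^J}$, where $p_0(t)=1-e^{-tv_0}$. This proves (ii), and Lemma \ref{singular} applies.
\end{proof}

\begin{proof}[Proof of part (b)]
Let $Q=[0,L^{\gamma/d})^d$, and put
\[
I(\mu)=\one\{|\mu\cap Q|=1,\ |\mu|\ge s\}.
\]
Then $N+I$ is the sum of the scores $1+\one\{x\in Q\}I(\mu)$. The score of $x$ equals $1$ if $x\notin Q$, or if $Q\cap B_x(r)$ contains another point. For $x\in Q$ and $1\le r\le L$, that set has volume at least $\min\{r^d,L^\gamma\}\ge r^\gamma$. The radius never exceeds $L$, so the tail bound follows.

Conditioning on $N(\cP)=s$ gives
\[
P(1)\ge\PP(N(\cP)=s)\,L^\gamma(1-L^\gamma/s)^{s-1}=e^{-o(s)}.
\]
For $t\le t_1<1$, a Poisson variable of mean $ts$ is at least $s$ with probability at most $e^{-cs}$. So Lemma \ref{singular} applies with $\Omega=s$.
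\end{proof}

\section{Proofs for Section \ref{sec:app}}\label{sec:proofs2}

In each case we verify Assumptions \ref{tail} and \ref{expmom} uniformly in $n$. Since $R_x\le L$ always holds, only radii $r\le L$ need to be considered.

\subsection{Nearest Neighbor Graphs and Entropy}

\begin{proof}[Proof of Theorems \ref{knn} and \ref{entropy}]
Let $F$ be $F^{\rm NN}$ or $F^{\rm SE}$. Distances in this proof are Euclidean.

\emph{Step 1.} Suppose that every $y\in\X$ with $|y-x|\le r/2$ has at least $k+1$ points of $\cP$ within distance $r/20$. Covering by a bounded number of balls of radius $r/40$ centered in $\X$ shows that this fails with probability at most $Ce^{-cr^d}$.

Let $\nu$ agree with $\cP$ on $B_x(r)$. Points within distance $r/2$ of $x$ have their $k$ nearest neighbors within distance $r/20$, both before and after $x$ is inserted. Now let $y\in\nu$ with $|y-x|>r/4$. Let $x'\in\X$ be the point of the segment $[x,y]$ at distance $r/8$ from $x$. All points within distance $r/20$ of $x'$ are closer to $y$ than $x$ is, so the neighbors of $y$ do not change.

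Thus every term of $F$ that changes involves only points within distance $r/2$ of $x$ and their neighbors. These terms are determined by $\cP\cap B_x(r)$. Hence $\PP(R_x(\cP)>r)\le Ce^{-cr^d}$.

\emph{Step 2.} Let $O(y,\mu)$ be the closed ball around $y\in\mu$ of radius $\rho_k(y,\mu)$. Each $z\in\R^d$ lies in at most $Ck$ of these balls. This is trivial if $|\mu|\le k$. Otherwise, cover $\R^d\setminus\{z\}$ by finitely many cones with apex $z$ and angular diameter less than $\pi/3$. If a cone contained $k+1$ centers of balls containing $z$, the one farthest from $z$ would have $k$ other points strictly closer to it than $z$ is, which is impossible.

Let $A$ be a non-empty set of cells that meet $\X$. If $O(y,\mu)$ misses $A$, then changing $\mu$ inside $A$ does not change the $k$ nearest neighbors of $y$. Also, $\log^+(1/\rho_j(y,\mu))$ depends only on the points within distance $1$ of $y$. With $\rho_*=8\sqrt d$, it follows that
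\[
|F(\cP^A)-F(\cP)|\le C\sum_{\mu\in\{\cP,\cP^A\}}\big(S_1(\mu)+S_2(\mu)\big),
\]
where
\[
S_1(\mu)=\sum_{\substack{y\in\mu\\ \operatorname{dist}(y,A)\le\rho_*}}\Big(1+\log^+\frac1{\rho_1(y,\mu)}\Big),\qquad
S_2(\mu)=\sum_{\substack{y\in\mu,\ \rho_k(y,\mu)>\rho_*\\ O(y,\mu)\cap A\ne\emptyset}}\rho_k(y,\mu)^d .
\]
By H\"older's inequality, it suffices to find $\delta>0$ with $\E e^{\delta S_i(\cP)}\le C^{|A|}$ for $i=1,2$.

For each $y$ counted in $S_2$, the interior of $O(y,\cP)$ contains a dyadic cube $Q_y\subset\X$ of side $2^j\ge\rho_k(y,\cP)/(8\sqrt d)>1$. This cube contains at most $k$ points of $\cP$ and lies within distance $C2^j$ of $A$. For each $j$ there are at most $C|A|$ dyadic cubes of side $2^j$ in such a position. By the overlap bound, $S_2\le C\sum_Q\operatorname{vol}(Q)$, where $Q$ runs over the maximal cubes among the $Q_y$. These cubes are disjoint. Summing over all disjoint families and using independence, we get, for small $\delta$,
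\[
\E e^{\delta S_2(\cP)}\le\prod_Q\Big(1+e^{C\delta\operatorname{vol}(Q)}\,\PP(|\cP\cap Q|\le k)\Big)\le\exp\Big(C|A|\sum_{j\ge0}e^{-c2^{jd}}\Big).
\]
Here the product runs over all dyadic cubes in the admissible positions.

The sum $S_1$ is bounded by a sum, over at most $C|A|$ cells $q$ that meet $\X$, of
\[
S_q=\sum_{y\in\cP\cap q}\big(1+\log^+(1/\rho_1(y,\cP))\big).
\]
The variable $S_q$ depends only on $\cP\cap3q$. The cells split into $3^d$ classes within which the $S_q$ are independent. By H\"older's inequality, it is enough to show $\E e^{\delta S_q}\le C$.

Given $|\cP\cap3q|=m$, these points $y_1,\dots,y_m$ are i.i.d.\ with density at most $C$. Put $e_i=\min\{1,\min_{l<i}|y_i-y_l|\}$. If $y_l$ is the nearest neighbor of $y_i$, then $\log^+(1/\rho_1(y_i,\cP))\le\log(1/e_{\max\{i,l\}})$. By the overlap bound with $k=1$, each index is used at most $C$ times in this way. Hence $S_q\le m+C\sum_i\log(1/e_i)$.

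Given $y_1,\dots,y_{i-1}$, we have $\PP(e_i\le t)\le Cmt^d$, so the conditional mean of $e_i^{-d/2}$ is at most $C\sqrt m$. For small $\delta$, the conditional mean of $e^{\delta S_q}$ given $m$ is therefore at most $(C\sqrt m)^m$. This is summable against a Poisson law of bounded mean.

Both assumptions are now verified. The cumulant bound for $\hat H_n$ follows from Theorem \ref{bin} by scaling. The logarithm in that theorem vanishes to second order at $0$, so it is at most $Cn|z|^2$ in modulus for $|z|\le c$. Chernoff's bound then gives the concentration inequality.
\end{proof}

\subsection{Betti Numbers and the Euler Characteristic}

\begin{proof}[Proof of Theorem \ref{betti}]
We use the following percolation estimate. For $d\ge2$ and $h\ne h_c$, the graph on a unit-intensity Poisson process in a cube of side $r$ has two distinct components of $\ell^\infty$-diameter greater than $r/4$ with probability at most $Ce^{-cr}$. For $h<h_c$ this follows from the exponential decay of connection probabilities \cite[Section 10.1]{Pen03}. For $h>h_c$ it is due to Penrose and Pisztora \cite{PP96}; see \cite[Proposition 10.13]{Pen03}.

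\emph{Step 1 for $\beta_0$.} Let $8h\le r\le L$. Choose a cube $Q\subset\X$ of side $r$ with $B_x(r/2)\subset Q\subset B_x(r)$. Suppose that the graph on $\cP\cap Q$ has at most one component of diameter greater than $r/4$.

Consider the components of this graph that have a point within distance $h$ of $x$. Those of diameter at most $r/4$ have all their possible neighbors in $B_x(r/4+2h)\subset Q$. They remain components whatever the configuration outside $Q$, and there is at most one other. The number of components adjacent to $x$ is therefore determined by $\cP\cap Q$. Since $D_x\beta_0$ is one minus this number, $\PP(R_x(\cP)>r)\le Ce^{-cr}$.

\emph{Step 2 for $\beta_0$.} Points in different components are more than $h$ apart. Only a bounded number of components can therefore be adjacent to $x$, and $|D_x\beta_0|\le C$.

\emph{The planar case.} Every simplex has diameter at most $h$, so $\chi$ has $R_x\le h$. Let $A^+$ be the $h$-neighborhood of a set $A$ of cells. Simplices with no vertex in $A$ are common to $\cP$ and $\cP^A$, and all other simplices lie in $A^+$. Hence
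\[
\chi(\cP^A)-\chi(\cP)=\chi(\cP^A\cap A^+)-\chi(\cP\cap A^+).
\]
In the plane, the \v Cech complex of $m$ points in general position is homotopy equivalent to a subcomplex of their Delaunay triangulation \cite{EH10}. This subcomplex is planar and has at most $3m$ edges. Thus $\chi=\beta_0-\beta_1$ and $|\chi|\le3m$. The displayed difference is therefore at most $3(|\cP^A\cap A^+|+|\cP\cap A^+|)$ in modulus, which gives Assumption \ref{expmom}.

Finally, by the nerve theorem, $\beta_1=\beta_0-\chi$ for every planar configuration. So $\beta_1$ inherits both assumptions when $h\ne h_c$.
\end{proof}

\begin{thebibliography}{BESY08}

\bibitem[Ass83]{Ass83} P. Assouad. Plongements lipschitziens dans $\R^n$. \emph{Bull. Soc. Math. France}, 111:429--448, 1983.

\bibitem[BESY08]{BESY08} Yu. Baryshnikov, P. Eichelsbacher, T. Schreiber and J. E. Yukich. Moderate deviations for some point measures in geometric probability. \emph{Ann. Inst. Henri Poincar\'e Probab. Stat.}, 44:422--446, 2008.

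\bibitem[BSY19]{BSY19} T. B. Berrett, R. J. Samworth and M. Yuan. Efficient multivariate entropy estimation via $k$-nearest neighbour distances. \emph{Ann. Statist.}, 47:288--318, 2019.

\bibitem[DJS22]{DJS22} H. D\"oring, S. Jansen and K. Schubert. The method of cumulants for the normal approximation. \emph{Probab. Surv.}, 19:185--270, 2022.

\bibitem[EH10]{EH10} H. Edelsbrunner and J. Harer. \emph{Computational Topology: An Introduction}. American Mathematical Society, 2010.

\bibitem[ERS15]{ERS15} P. Eichelsbacher, M. Rai\v c and T. Schreiber. Moderate deviations for stabilizing functionals in geometric probability. \emph{Ann. Inst. Henri Poincar\'e Probab. Stat.}, 51:89--128, 2015.

\bibitem[Fen19]{Fen19} M. Fenzl. Asymptotic results for stabilizing functionals of point processes having fast decay of correlations. arXiv:1909.13274, 2019.

\bibitem[FS82]{FS82} J. Fr\"ohlich and T. Spencer. The phase transition in the one-dimensional Ising model with $1/r^2$ interaction energy. \emph{Comm. Math. Phys.}, 84:87--101, 1982.

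\bibitem[GHH95]{GHH95} F. G\"otze, L. Heinrich and C. Hipp. $m$-dependent random fields with analytic cumulant generating function. \emph{Scand. J. Statist.}, 22:183--195, 1995.

\bibitem[GP23]{GP23} A. Georgakopoulos and C. Panagiotis. Analyticity results in Bernoulli percolation. \emph{Mem. Amer. Math. Soc.}, 288, 2023.

\bibitem[Hei05]{Hei05} L. Heinrich. Large deviations of the empirical volume fraction for stationary Poisson grain models. \emph{Ann. Appl. Probab.}, 15:392--420, 2005.

\bibitem[KL96]{KL96} H. Kesten and S. Lee. The central limit theorem for weighted minimal spanning trees on random points. \emph{Ann. Appl. Probab.}, 6:495--527, 1996.

\bibitem[LPS16]{LPS16} G. Last, G. Peccati and M. Schulte. Normal approximation on Poisson spaces: Mehler's formula, second order Poincar\'e inequalities and stabilization. \emph{Probab. Theory Related Fields}, 165:667--723, 2016.

\bibitem[LPY22]{LPY22} R. Lachi\`eze-Rey, G. Peccati and X. Yang. Quantitative two-scale stabilization on the Poisson space. \emph{Ann. Appl. Probab.}, 32:3085--3145, 2022.

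\bibitem[LPZ17]{LPZ17} G. Last, M. D. Penrose and S. Zuyev. On the capacity functional of the infinite cluster of a Boolean model. \emph{Ann. Appl. Probab.}, 27:1678--1701, 2017.

\bibitem[LSY19]{LSY19} R. Lachi\`eze-Rey, M. Schulte and J. E. Yukich. Normal approximation for stabilizing functionals. \emph{Ann. Appl. Probab.}, 29:931--993, 2019.

\bibitem[Pen03]{Pen03} M. D. Penrose. \emph{Random Geometric Graphs}. Oxford University Press, 2003.

\bibitem[PP96]{PP96} M. D. Penrose and A. Pisztora. Large deviations for discrete and continuous percolation. \emph{Adv. in Appl. Probab.}, 28:29--52, 1996.

\bibitem[PY01]{PY01} M. D. Penrose and J. E. Yukich. Central limit theorems for some graphs in computational geometry. \emph{Ann. Appl. Probab.}, 11:1005--1041, 2001.

\bibitem[Rue69]{Rue69} D. Ruelle. \emph{Statistical Mechanics: Rigorous Results}. Benjamin, 1969.

\bibitem[SBP22]{SBP22} Z. Shi, K. Balasubramanian and W. Polonik. A flexible approach for normal approximation of geometric and topological statistics. arXiv:2210.10744, 2022.

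\bibitem[SS91]{SS91} L. Saulis and V. A. Statulevi\v cius. \emph{Limit Theorems for Large Deviations}. Kluwer, 1991.

\bibitem[TY26]{TY26} T. Trauthwein and J. E. Yukich. Second-order Poincar\'e inequalities and localization on the Poisson space. arXiv:2605.23292, 2026.

\end{thebibliography}

\end{document}
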